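# Nonexpansive Retracts of Closed Convex Sets in Reflexive Banach Spaces Are Sunny

Claude

*Autonomous unpublished manuscript*

We prove that every nonexpansive retract of a closed convex subset of a real reflexive Banach space is a sunny nonexpansive retract. Bruck obtained this conclusion in uniformly smooth spaces. Here the norm need be neither smooth nor strictly convex, the space need not be separable, and the retract need not be convex. As a consequence, in every reflexive space the closed domain of an $m$-accretive operator is a sunny nonexpansive retract whenever it is convex. We also show that the variational inequality associated with viscosity approximation is solvable on every nonexpansive retract of a closed convex set in such a space. When that convex set is separable, a retracted viscosity method converges strongly to a solution for a suitable parameter sequence, which depends on the retraction. The proofs are nonconstructive.

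## 1. Introduction

Throughout, $X$ is a real Banach space, and its normalized duality mapping is
$$J(x)=\{x^*\in X^*:\langle x,x^*\rangle=\|x\|^2=\|x^*\|^2\}.$$
Let $K\subset X$ be nonempty, closed and convex. A set $C\subset K$ is a *nonexpansive retract* of $K$ if some $1$-Lipschitz mapping $P:K\to C$ fixes every point of $C$. Such a set is closed but need not be convex. A retraction $Q:K\to C$ is *sunny* if
$$Q\big(Qx+a(x-Qx)\big)=Qx\tag{1}$$
for all $x\in K$ and $a\ge0$ such that $Qx+a(x-Qx)\in K$. If $Q$ can be chosen both sunny and nonexpansive, then $C$ is a *sunny nonexpansive retract* of $K$.

An operator $A\subset X\times X$ is *accretive* if $\|y-y'\|\le\|y-y'+r(v-v')\|$ whenever $v\in Ay$, $v'\in Ay'$ and $r>0$. It is *$m$-accretive* if in addition $I+rA$ is onto for one, and hence every, $r>0$. Its resolvents are $J_r=(I+rA)^{-1}$.

Sunny nonexpansive retractions take the place of metric projections in iterative methods outside Hilbert space. They enter twice in the work of Ceng and Wen [1] on general systems of variational inequalities. First, for an $m$-accretive operator $A$, the set $C=\overline{D(A)}$ is assumed to be convex and to admit a sunny nonexpansive retraction $\Pi_C$. Given mappings $B_1,B_2:C\to X$, the system is then encoded by
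$$G=\Pi_C(I-\mu_1B_1)\Pi_C(I-\mu_2B_2).\tag{2}$$
Second, the limit of the algorithms is a point $p\in\Delta=A^{-1}(0)\cap\operatorname{Fix}(G)$ that solves a variational inequality problem (VIP) for a contraction $f$. In a form that makes sense for any norm, this VIP reads
$$\forall u\in\Delta\quad\exists j\in J(p-u):\qquad\langle p-f(p),j\rangle\le0.\tag{3}$$
A solution is the fixed point of $Qf$, where $Q$ is a sunny nonexpansive retraction onto $\Delta$.

Weak compactness often supplies nonexpansive retractions [2]. Property (1) does not pass to weak limits, and the two classical existence theorems assume much more.

**Theorem B** (Bruck [3]). *If $X$ is uniformly smooth, then every nonexpansive retract of $K$ is a sunny nonexpansive retract of $K$.*

**Theorem R** (Reich [4]). *Let $X$ be uniformly smooth and let $T:K\to K$ be nonexpansive with a fixed point. For $x\in K$, the solution of $x_t=tx+(1-t)Tx_t$ converges strongly as $t\to0$. The limit defines a sunny nonexpansive retraction onto $\operatorname{Fix}(T)$.*

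For reflexive spaces with a uniformly Gâteaux differentiable norm, see Reich [5] and the survey [6]. In all these results the norm is smooth, and the retraction is therefore unique [3]. Without smoothness there is no distinguished candidate. For instance, $(s,t)\mapsto(s,s)$ and $(s,t)\mapsto(t,t)$ are both sunny nonexpansive retractions of $\ell_\infty^2$ onto its diagonal.

In this paper we show that Theorem B holds in every reflexive space (Theorem 11). We know of no published proof of this even for uniformly convex spaces. We then apply the theorem to the retraction $\Pi_C$ in (2) and to the VIP (3).

The proof composes many short steps, each of which moves a point of $C$ toward $x$ and retracts it to $C$. We choose the step lengths so that, for every $x$, some point $Qx$ is asymptotically at rest, even after all lengths are multiplied by a common factor. The choice is made through a maximal family of Lyapunov functions. A strongly exposed point of the resulting set of velocities replaces the derivative of the norm.

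Several ingredients have known sources. Selection by maximality is in the spirit of Bruck [2] and Krylov [7]. Lemma 2 is a flow-invariance argument of the kind used by Brezis and Browder [8]. Lemma 8 adapts Blackwell's approachability argument [9]. Averaged distances to approximate solutions were used by Reich [4].

## 2. Preliminaries

This section collects the tools needed below.

**Lemma 1** (Ekeland [10]). *Let $F$ be continuous and bounded below on a complete metric space $(\mathcal R,d)$. For $p_0\in\mathcal R$ and $\delta>0$ there is $p\in\mathcal R$ such that $F(p)\le F(p_0)$ and $F(p')\ge F(p)-\delta d(p,p')$ for all $p'\in\mathcal R$.*

**Lemma 2.** *Let $(\mathcal R,d)$ be complete, let $\sigma,F:\mathcal R\to[0,\infty)$ be continuous with a common zero, and let $t,M>0$. Suppose that, whenever $\sigma(p)<t$ and $\varepsilon>0$, there is $p'\in\mathcal R$ with*
$$0<s:=\sigma(p')-\sigma(p)<\varepsilon,\qquad d(p,p')\le Ms,\qquad F(p')\le F(p)+\varepsilon s.\tag{4}$$
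*Then $\inf\{F(p):\sigma(p)=t\}=0$.*

*Proof.* Apply Lemma 1 to $F-3\varepsilon\sigma$ on $\{\sigma\le t\}$, starting from the common zero, with $\delta=\varepsilon/M$. The resulting point satisfies $F(p)\le3\varepsilon t$. If $\sigma(p)<t$, use (4) with $\min\{\varepsilon,t-\sigma(p)\}$ in place of $\varepsilon$. Then $F-3\varepsilon\sigma$ decreases by at least $2\varepsilon s$, whereas $\delta d(p,p')\le\varepsilon s$. This contradicts the choice of $p$, so $\sigma(p)=t$. ∎

**Lemma 3** (Lindenstrauss and Troyanski [11, 12]). *Let $Y$ be a reflexive Banach space.*

(i) *$Y$ has an equivalent norm whose square is everywhere Fréchet differentiable.*

(ii) *Every nonempty bounded closed convex set $Z\subset Y$ is the closed convex hull of its strongly exposed points.*

If $\zeta^*$ is a strongly exposed point of $Z$ and $\varepsilon>0$, then a sufficiently large multiple $\Lambda$ of a strongly exposing functional satisfies
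$$\Lambda(\zeta^*-\zeta)\ge0,\qquad\|\zeta-\zeta^*\|\le\varepsilon+\Lambda(\zeta^*-\zeta),\qquad\forall\zeta\in Z.\tag{5}$$

The multiplicative group $(0,\infty)$ is abelian, so its bounded real functions admit a mean $\mathfrak m$ that is invariant under dilations. We fix such a mean and write $\mathfrak m(S)=\mathfrak m(1_S)$.

**Lemma 4.** *Let $S\subset(0,\infty)$ satisfy $\mathfrak m(S)>\mu$, and let $b_1,\dots,b_q>0$. There are $c_1,\dots,c_N>0$ and positive weights $\lambda_1,\dots,\lambda_N$ with sum $1$ such that*
$$\sum_{j:\ b_lc_j\in S}\lambda_j>\mu,\qquad l=1,\dots,q.$$

*Proof.* The map $c\mapsto(1_S(b_lc))_{l\le q}$ takes finitely many values, and its mean is a convex combination of them. By invariance, every coordinate of that mean equals $\mathfrak m(S)$. ∎

**Lemma 5** (Kato [13]). *For $u,v\in X$, one has $\|u\|\le\|u+av\|$ for all $a>0$ if and only if $\langle v,j\rangle\ge0$ for some $j\in J(u)$.*

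The next lemma is used only in Corollary 14.

**Lemma 6** (see [2, 14]). *Let $K$ be a closed convex subset of a reflexive space, and let $T:K\to K$ be nonexpansive with a fixed point. Then $\operatorname{Fix}(T)$ is a nonexpansive retract of $K$.*

Bruck [2] proved this provided that $T$ has a fixed point in every nonempty bounded closed convex invariant set. In a strictly convex space the proviso is elementary, since the point of such a set nearest to a given fixed point is itself fixed. For an arbitrary reflexive space, it follows from the main theorem of the recent preprint [14].

## 3. Main Results

In this section $X$ is reflexive. We first work with an arbitrary family $(C_i)$ of nonempty bounded closed subsets of $X$. For each $i$, suppose that we have a constant $L_i$ and mappings $E^i_h:C_i\to C_i$, $h>0$, such that
$$\|E^i_hu-E^i_hv\|\le e^{-h}\|u-v\|,\qquad\|E^i_hu-u\|\le L_ih,\qquad\forall u,v\in C_i.\tag{6}$$

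A *word* is a nonempty finite sequence $\pi=(h_1,\dots,h_n)$ of positive numbers. Put
$$|\pi|=h_1+\dots+h_n,\qquad a\pi=(ah_1,\dots,ah_n),\qquad E^i_\pi=E^i_{h_n}\cdots E^i_{h_1}.$$
Then $E^i_\pi$ satisfies (6) with $h=|\pi|$. Where the empty word is explicitly allowed, it has length zero and acts as the identity.

Give $H_i=[0,\infty)\times C_i$ the sum metric $d$. Words act on $H_i$ by
$$\pi\cdot(r,z)=(r+|\pi|,E^i_\pi z).$$
This action is nonexpansive and moves each point by at most $(1+L_i)|\pi|$.

A *test* is a real Lipschitz function $\psi$ on one of the spaces $H_i$, the index $i$ being part of the test. Write
$$D\psi(\pi,p)=\frac{\psi(\pi\cdot p)-\psi(p)}{|\pi|}.$$
A net of words $(\pi_\alpha)$ *respects* $\psi$ if
$$\limsup_\alpha D\psi(a\pi_\alpha,p)\le0,\qquad\forall a>0,\ p\in H_i.\tag{7}$$
We call a triple $(\psi,a,p)$ as in (7) a *probe*.

A set of tests is *consistent* if some net with $|\pi_\alpha|\to0$ respects all its members. Equivalently, for finitely many probes $(\psi_k,a_k,p_k)$ from the set and any $\varepsilon>0$, there is a word with $|\pi|<\varepsilon$ and $D\psi_k(a_k\pi,p_k)<\varepsilon$ for all $k$. The empty set is consistent, and so is the union of a chain of consistent sets. By Zorn's lemma we may fix a maximal consistent set $\mathcal L$.

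For $t\ge0$, a *$t$-net* is a net of words that respects all of $\mathcal L$ and satisfies $|\pi_\alpha|\to t$. If $(\pi_\alpha)$ is a $t$-net and $c>0$, then $(c\pi_\alpha)$ is a $ct$-net. Maximality will be used in the following form.

**(M)** *A test respected by one $0$-net belongs to $\mathcal L$. It is therefore respected by every $t$-net, for every $t\ge0$.*

**Lemma 7.** *Let $|\pi_\alpha|\to0$ and $t>0$. Let $(\psi_k,a_k,p_k)$, $k\le n$, be probes, with $\psi_k$ defined on $H_{i_k}$. Suppose that*
$$\limsup_\alpha D\psi_k(a_k\pi_\alpha,p)\le0\quad\text{whenever}\quad d(p,p_k)\le(1+L_{i_k})a_kt.$$
*Then for every $\varepsilon>0$ there is a word $\pi$ such that*
$$\big||\pi|-t\big|<\varepsilon,\qquad\psi_k\big((a_k\pi)\cdot p_k\big)<\psi_k(p_k)+\varepsilon,\qquad k\le n.\tag{8}$$
*In particular, $t$-nets exist for every $t>0$.*

*Proof.* Let $\mathcal R$ be the closure of the set of tuples $(|\pi|,((a_k\pi)\cdot p_k)_k)$, the empty word being allowed. For $(\sigma,(q_k))\in\mathcal R$, put
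$$F_0=\max\{0,\ \psi_1(q_1)-\psi_1(p_1),\ \dots,\ \psi_n(q_n)-\psi_n(p_n)\}.\tag{9}$$
Appending a word $\nu$ sends this tuple to $(\sigma+|\nu|,((a_k\nu)\cdot q_k)_k)$. By continuity, this operation preserves $\mathcal R$. It moves points by at most $M|\nu|$, for a constant $M$.

If $\sigma<t$, then $d(q_k,p_k)\le(1+L_{i_k})a_kt$, so appending $\pi_\alpha$ for large $\alpha$ gives (4). Lemma 2 and the definition of $\mathcal R$ now give (8). For the last assertion, apply (8) to a $0$-net and to all finite sets of probes from $\mathcal L$. ∎

Next we show that maximality turns weak information about velocities into norm information. Fix $i$, a reflexive space $Y$, and a Lipschitz mapping $\Phi:C_i\to Y$. The velocities
$$V(\pi,z)=\frac{\Phi(E^i_\pi z)-\Phi(z)}{|\pi|}$$
form a bounded set. Let $Z_0$ consist of all weak limits of nets $V(\pi_\alpha,z)$, where $z\in C_i$ and $(\pi_\alpha)$ is a $t$-net with $0<t\le1$. By Lemma 7 and reflexivity, $Z_0$ is nonempty. Let $Z$ be its closed convex hull.

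**Lemma 8.** *For every $t\ge0$ and every $t$-net $(\pi_\alpha)$,*
$$\operatorname{dist}\big(V(a\pi_\alpha,z),Z\big)\to0,\qquad\forall a>0,\ z\in C_i.\tag{10}$$

*Proof.* First we construct one $0$-net with this property. Fix $t>0$, finitely many probes $(\psi_k,a_k,p_k)$ from $\mathcal L$, and pairs $(b_l,z_l)\in(0,\infty)\times C_i$, $l\le q$. Let $\mathcal R$ be the closure of the set of tuples
$$\Big(|\pi|,\ ((a_k\pi)\cdot p_k)_k,\ (E^i_{b_l\pi}z_l)_l,\ (w_l)_l\Big),\qquad w_l\in\Phi(E^i_{b_l\pi}z_l)-\Phi(z_l)-b_l|\pi|Z,\tag{11}$$
the empty word being allowed. Write a point of $\mathcal R$ as $(\sigma,(q_k),(u_l),w)$ with $w\in Y^q$. Put $F=F_0+W(w)$, where $F_0$ is given by (9) and $W$ is the square of a norm on $Y^q$ furnished by Lemma 3(i).

Given a word $\nu$ and points $\zeta_l\in Z$, append $\nu$ in the first three entries and replace $w_l$ by
$$w_l+b_l|\nu|\big(V(b_l\nu,u_l)-\zeta_l\big).\tag{12}$$
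Since $Z$ is convex, this operation preserves the set (11), and hence $\mathcal R$. It moves points by at most $M|\nu|$, for a constant $M$.

To verify (4), fix a point of $\mathcal R$ and $\varepsilon>0$. Choose $s\in(0,\varepsilon)$ so small that $b_ls\le1$ for all $l$ and
$$W(w+w')\le W(w)+W'(w)w'+\varepsilon s/2\qquad\text{for }\|w'\|\le2Ms.$$
Take an $s$-net $(\nu_\beta)$. After passing to a subnet, $V(b_l\nu_\beta,u_l)$ converges weakly to some $\zeta_l\in Z_0$ for every $l$. With these choices, the increments in (12) tend weakly to zero. Since $(\nu_\beta)$ respects $\mathcal L$, the increase in $F$ is at most $\varepsilon s/2+o(1)$. Thus (4) holds for large $\beta$.

By Lemma 2, for every $\varepsilon>0$ there is a word satisfying (8) and
$$\operatorname{dist}\big(\Phi(E^i_{b_l\pi}z_l)-\Phi(z_l),\ b_l|\pi|Z\big)<\varepsilon,\qquad l\le q.$$
Letting the finite data increase, with $t\to0$ and $\varepsilon/t\to0$, gives a $0$-net satisfying (10).

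Now, for $w\in Y$, consider the test $\chi_w(r,z)=\operatorname{dist}(\Phi(z)-w,rZ)$. The identity $rZ+sZ=(r+s)Z$ gives
$$D\chi_w(\pi,(r,z))\le\operatorname{dist}(V(\pi,z),Z),$$
with equality when $r=0$ and $w=\Phi(z)$. The $0$-net just constructed therefore respects every $\chi_w$. By (M), so does every $t$-net, and the case of equality gives (10). ∎

The last lemma spreads a gain that is available on a set of scales of positive mean over all scales.

**Lemma 9.** *Let $\psi\in\mathcal L$ be a test on $H_i$, let $U$ be relatively open in $C_i$, and let $\delta>0$ and $\mathfrak m(S)>\mu>0$. Suppose that a $0$-net $(\pi_\alpha)$ satisfies*
$$\limsup_\alpha D\psi(a\pi_\alpha,(r,u))\le-\delta,\qquad\forall a\in S,\ r\ge0,\ u\in U.$$
*Then some $0$-net $(\nu_\beta)$ satisfies*
$$\limsup_\beta D\psi(a\nu_\beta,(r,u))\le-\mu\delta,\qquad\forall a>0,\ r\ge0,\ u\in U.$$

*Proof.* Fix finitely many probes from $\mathcal L$, together with additional probes $(\psi,b_l,(r_l,u_l))$, $l\le q$, where $u_l\in U$. Choose $c_j,\lambda_j$, $j\le N$, by Lemma 4. Let $t>0$ be so small that all points of $C_i$ within $3(1+L_i)b_lt$ of $u_l$ lie in $U$, for each $l$. Let $0<\varepsilon<t/N$.

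Construct words $\nu^1,\dots,\nu^N$ in succession. At stage $j$, apply Lemma 7 to the net $(c_j\pi_\alpha)$, with length $\lambda_jt$ and tolerance $\varepsilon$. Start each probe at the state it has reached after the preceding stages. For the $l$th additional probe, use the test $\psi(r,z)+\delta r$ if $b_lc_j\in S$, and use $\psi$ otherwise. The preceding words have total length at most $2t$, so the choice of $t$ ensures the hypothesis of Lemma 7.

The concatenation $\nu$ satisfies $\big||\nu|-t\big|<N\varepsilon$. On each of the original probes, the test increases by less than $N\varepsilon$. On the $l$th additional probe, the increment of $\psi$ is at most
$$N\varepsilon-\delta b_l\sum_{j:\ b_lc_j\in S}|\nu^j|\le-\mu\delta b_lt+N\varepsilon(1+\delta b_l).$$
Here $t$ is arbitrarily small, and $\varepsilon$ may be chosen after $t$ and $N$. Letting the finite data increase gives the required net. ∎

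**Proposition 10.** *Under (6), there are points $y_i\in C_i$ and a single net of words with $|\pi_\alpha|\to0$ such that*
$$\frac{\|E^i_{a\pi_\alpha}y_i-y_i\|}{|\pi_\alpha|}\to0,\qquad\forall i,\ \forall a>0.\tag{13}$$

*Proof.* Take a $0$-net $(\pi_\alpha)$ and pass to a universal subnet, so that every bounded real function of $\pi_\alpha$ converges. Fix $i$ and omit it from the notation. Choose $L\ge\max\{1,L_i,\operatorname{diam}C\}$.

Let $y_\alpha(a)\in C$ be the fixed point of the contraction $E_{a\pi_\alpha}$. For $z\in X$, define
$$\tau_a(z)=\lim_\alpha\|z-y_\alpha(a)\|,\qquad\tau(z)=\mathfrak m\big(a\mapsto\tau_a(z)\big),\qquad\omega=\inf_C\tau.$$
The functions $\tau_a$ and $\tau$ are nonnegative and $1$-Lipschitz, and
$$\|z-z'\|\le\tau(z)+\tau(z').\tag{14}$$
Give $Y=X\times\mathbb R$ the sum norm, put $\Phi(z)=(z,\tau(z))$, and form $V$, $Z_0$ and $Z$ as above. We claim that
$$\gamma\le-\omega,\qquad\forall(\xi,\gamma)\in Z.\tag{15}$$

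Let us first see that (15) suffices. Together with Lemma 8, it shows that every $t$-net $(\nu_\beta)$ satisfies
$$\limsup_\beta\frac{\tau(E_{a\nu_\beta}z)-\tau(z)}{a|\nu_\beta|}\le-\omega,\qquad\forall a>0,\ z\in C.\tag{16}$$
Taking $a=1$ gives $\omega t\le\tau(z)$ for all $t>0$, so $\omega=0$. By (14), a minimizing sequence for $\tau$ on $C$ converges to some $y\in C$, and $\tau=\|\cdot-y\|$. Then (16), for the $0$-net $(\pi_\alpha)$ and $z=y$, is (13).

Suppose now that (15) fails. By Lemma 3(ii), $Z$ has a strongly exposed point $\zeta^*=(\xi^*,\gamma^*)$ with $\kappa:=\gamma^*+\omega>0$. Note that $\|\xi^*\|\le L$. Choose
$$0<\eta<1,\qquad20L\eta\le\kappa,\qquad\varepsilon=\eta^3/5,$$
and take $\Lambda$ as in (5). The test $\psi_0(r,z)=\Lambda(\Phi(z)-r\zeta^*)$ satisfies
$$D\psi_0(\pi,(r,z))=-\Lambda\big(\zeta^*-V(\pi,z)\big).$$
By (5), Lemma 8 and (M), we have $\psi_0\in\mathcal L$. Moreover, along every $t$-net, and for fixed $a,r,z$,
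$$\|V(a\nu_\beta,z)-\zeta^*\|\le\varepsilon-D\psi_0(a\nu_\beta,(r,z))+o(1).\tag{17}$$

*Step 1. A nearly extremal motion.* The functional $\Lambda$ has the same supremum on $Z_0$ and on $Z$. Hence there are $t\in(0,1]$, $z_0\in C$ and a $t$-net $(\theta_\beta)$ such that
$$\lim_\beta D\psi_0(\theta_\beta,(0,z_0))>-\varepsilon.\tag{18}$$
From now on $t$ has this value. By (17), eventually $\|V(\theta_\beta,z_0)-\zeta^*\|\le2\varepsilon$. Put $z_1=z_0+t\xi^*$. Since $\tau$ is $1$-Lipschitz, we obtain
$$\operatorname{dist}(z_1,C)\le2\varepsilon t,\qquad\tau(z_1)-\tau(z_0)\ge t(\gamma^*-2\varepsilon).$$
In particular $\tau(z_1)\ge\omega-2\varepsilon$, and therefore
$$(1+t)\tau(z_1)-\tau(z_0)\ge t(\kappa-4\varepsilon).\tag{19}$$

*Step 2. Many scales avoid the velocity $\xi^*$ near $z_1$.* Put
$$U=\{u\in C:\|u-z_1\|<3L\eta t\},\qquad\xi_\alpha(a,u)=\frac{E_{a\pi_\alpha}u-u}{a|\pi_\alpha|},$$
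and define
$$S=\Big\{a>0:\ \lim_\alpha\|\xi_\alpha(a,u)-\xi^*\|>\eta\ \text{ for every }u\in U\Big\}.$$
We show that $\mathfrak m(S)>2\eta$.

Let $a\notin S$, and choose $u\in U$ for which the limit is at most $\eta$. Write $s=a|\pi_\alpha|$. The convex function $\phi(r)=\|u+r\xi_\alpha(a,u)-y_\alpha(a)\|$ satisfies $\phi(s)\le e^{-s}\phi(0)$ by (6). Comparing its slopes on $[-t,0]$ and $[0,s]$ gives
$$\phi(-t)\ge\Big(1+t\,\frac{1-e^{-s}}s\Big)\phi(0).$$
In the limit, $(1+t)\tau_a(u)\le\tau_a(u-t\xi^*)+\eta t$. Since $\|u-z_1\|<3L\eta t$ and $t\le1$, it follows that
$$(1+t)\tau_a(z_1)-\tau_a(z_0)\le10L\eta t.\tag{20}$$
For arbitrary $a$, the left side of (20) is at most $3Lt$, because $\|z_1-z_0\|\le Lt$ and $\tau_a(z_0)\le L$. Taking the mean and using (19), we get
$$\kappa-4\varepsilon\le10L\eta+3L\,\mathfrak m(S).$$
As $\kappa-4\varepsilon>19L\eta$, this proves $\mathfrak m(S)>2\eta$.

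For $a\in S$ and $u\in U$, (17) gives
$$\limsup_\alpha D\psi_0(a\pi_\alpha,(r,u))\le\varepsilon-\eta\le-\eta/2.$$
Lemma 9 now supplies a $0$-net $(\nu_\beta)$ such that
$$\limsup_\beta D\psi_0(a\nu_\beta,(r,u))\le-\eta^2,\qquad\forall a>0,\ r\ge0,\ u\in U.\tag{21}$$

*Step 3. A test that excludes the motion of Step 1.* Let $g:[0,\infty)\to\mathbb R$ be the continuous function that vanishes on $[0,(1-\eta)t]$, has slope $\eta^2$ on $[(1-\eta)t,t]$, and equals $\eta^3t$ afterwards. Define
$$\psi_1(r,z)=\max\{\|z-z_0-r\xi^*\|,\ g(r)\}.$$
Fix $a>0$ and $p=(r,z)$. We claim that
$$D\psi_1(a\nu_\beta,p)\le\varepsilon-D\psi_0(a\nu_\beta,p)+o(1).\tag{22}$$
The difference quotient of the first entry of the maximum is at most $\|V(a\nu_\beta,z)-\zeta^*\|$, and that of the second is at most $\eta^2$. There are three cases.

* If $r\notin[(1-\eta)t,t)$, the second quotient is eventually zero, and (22) follows from (17).
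* If $\|z-z_0-r\xi^*\|>g(r)$, then $\psi_1$ equals its first entry near $p$, and (17) applies again.
* In the remaining case, $\|z-z_1\|\le\eta^3t+L\eta t$, so $z\in U$. Then (17) bounds the first quotient and (21) bounds the second.

This proves (22). Thus the $0$-net $(\nu_\beta)$ respects the test
$$\psi(r,z)=\psi_0(r,z)+\psi_1(r,z)-\varepsilon r.$$
By (M), the $t$-net $(\theta_\beta)$ respects it as well. However, $\psi_1(0,z_0)=0$, while $\psi_1(\theta_\beta\cdot(0,z_0))\ge g(|\theta_\beta|)\to\eta^3t$. Together with (18), this gives
$$\liminf_\beta D\psi(\theta_\beta,(0,z_0))\ge\eta^3-2\varepsilon>0.$$
This contradiction establishes (15), and with it the proposition. ∎

**Theorem 11.** *Let $K$ be a nonempty closed convex subset of a real reflexive Banach space, and let $C$ be a nonexpansive retract of $K$. Then there is a sunny nonexpansive retraction $Q$ of $K$ onto $C$. Moreover, for all $x,x'\in K$ and $a,a'\ge0$,*
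$$\|Qx-Qx'\|\le\|Qx-Qx'+a(x-Qx)-a'(x'-Qx')\|.\tag{23}$$

*Proof.* Let $P:K\to C$ be a nonexpansive retraction. For $x\in K$ and $h>0$, put
$$C_x=\{u\in C:\|u-Px\|\le\|x-Px\|\},\qquad E^x_hu=P\big(e^{-h}u+(1-e^{-h})x\big).\tag{24}$$
The set $C_x$ is nonempty, bounded and closed. It is invariant under $E^x_h$ because $P$ is nonexpansive and fixes $Px$. Condition (6) holds with $L_x=2\|x-Px\|$.

Take $(y_x)$ and $(\pi_\alpha)$ from Proposition 10, and set $Qx=y_x$. If $x\in C$, then $C_x=\{x\}$. Hence $Q$ is a retraction onto $C$.

Next we prove (23). By continuity we may assume $a,a'>0$. Write $y=Qx$, $y'=Qx'$ and $v=a(x-y)-a'(x'-y')$. For a word $\pi=(h_1,\dots,h_n)$ with $s=|\pi|\le1$, put
$$u_0=y,\quad u_k=E^x_{ah_k}u_{k-1},\qquad u'_0=y',\quad u'_k=E^{x'}_{a'h_k}u'_{k-1},\qquad d_k=u_k-u'_k.$$
The constants implied below depend only on $x,x',a,a'$ and $P$. By (6), $u_k=y+O(s)$ and $u'_k=y'+O(s)$. Consequently
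$$e^{-ah_k}u_{k-1}+(1-e^{-ah_k})x=u_{k-1}+ah_k(x-y)+O(h_ks),$$
and similarly for the primed points. The nonexpansiveness of $P$ and the convexity of the norm give
$$\begin{aligned}\|d_k\|&\le\|d_{k-1}+h_kv\|+O(h_ks)\\&\le(1-h_k)\|d_{k-1}\|+h_k\|d_{k-1}+v\|+O(h_ks)\\&=\|d_{k-1}\|+h_k\big(\|d_0+v\|-\|d_0\|\big)+O(h_ks).\end{aligned}$$
Summing over $k$, we obtain
$$\frac{\|d_n\|-\|d_0\|}{s}\le\|d_0+v\|-\|d_0\|+O(s).$$
For $\pi=\pi_\alpha$, the left side tends to zero by (13). This proves (23).

Finally, $a=a'=1$ in (23) shows that $Q$ is nonexpansive. If $x'=Qx+a(x-Qx)\in K$ and $a'=1$, the right side of (23) vanishes, so $Qx'=Qx$. Thus $Q$ is sunny. ∎

**Remark 12.** Proposition 10 was applied only to subsets of $C$. Hence Theorem 11 remains true in an arbitrary Banach space if $C$ lies in a reflexive closed subspace.

The proposition itself fails in $\ell_1$. On the set of probability vectors, take $E_hu=e^{-h}u+(1-e^{-h})\mathbf e_{\lceil1/h\rceil}$, where $(\mathbf e_n)$ is the unit vector basis. Then $\|E_\pi y-y\|/|\pi|\to2$ as $|\pi|\to0$, for every $y$.

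**Corollary 13.** *For a nonempty subset $C$ of a reflexive space $X$, the following are equivalent:*

(i) *$C$ is a nonexpansive retract of $X$;*

(ii) *$C$ is a sunny nonexpansive retract of $X$;*

(iii) *$C=D(A)=A^{-1}(0)$ for some $m$-accretive operator $A$.*

*If $C$ is convex, these are also equivalent to*

(iv) *$C=\overline{D(A)}$ for some $m$-accretive operator $A$.*

*Proof.* Theorem 11 gives the equivalence of (i) and (ii). With $Q$ as in that theorem, let $A=\{(Qx,x-Qx):x\in X\}$. This operator is accretive by (23), and $I+A$ is onto. Also $D(A)=A^{-1}(0)=C$, so (iii) holds. Under (iii), $J_1$ is a nonexpansive retraction onto $C$, which gives both (i) and (iv).

Suppose that (iv) holds and $C$ is convex. As $r\to0$, we have $J_ru\to u$ for $u\in C$, and hence $J_rx$ stays bounded for each $x\in X$. The set $C$ is weakly closed. A pointwise weak limit of $J_{1/n}$ along a free ultrafilter is therefore a nonexpansive retraction onto $C$. ∎

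**Corollary 14.** *Let $K$ be a nonempty closed convex subset of a reflexive space.*

(i) *If $\Delta$ is a nonexpansive retract of $K$ and $f:\Delta\to K$ is a contraction, then the VIP (3) has a solution $p\in\Delta$.*

(ii) *Every nonempty fixed point set of a nonexpansive mapping $T:K\to K$ is a sunny nonexpansive retract of $K$.*

*Proof.* For (i), take $Q:K\to\Delta$ from Theorem 11, and let $p$ be the fixed point of $Qf$. Applying (23) to $x=f(p)$ and $x'=u\in\Delta$ gives $\|p-u\|\le\|p-u+a(f(p)-p)\|$ for all $a>0$. Lemma 5 yields (3). Part (ii) follows from Lemma 6 and Theorem 11. ∎

**Theorem 15.** *Let $K$ be a nonempty separable closed convex subset of a reflexive space, and let $P:K\to C$ be a nonexpansive retraction. There are a sunny nonexpansive retraction $Q:K\to C$ and numbers $\beta_n\in(0,1)$, with $\beta_n\to0$ and $\sum\beta_n=\infty$, having the following property. For every contraction $f:C\to K$ and every $x_0\in C$, the sequence*
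$$x_{n+1}=P\big(\beta_nf(x_n)+(1-\beta_n)x_n\big)\tag{25}$$
*converges strongly to the fixed point $p$ of $Qf$, which solves (3) with $\Delta=C$.*

*Proof.* Take $Q$ from the proof of Theorem 11. Let $(w_j)$ be dense in $K$, and put $y_j=Qw_j$. By (13), there are words $\pi_k$ such that
$$|\pi_k|<1/k,\qquad\|E^{w_j}_{\pi_k}y_j-y_j\|\le|\pi_k|/k,\qquad j\le k.$$
Concatenate these words in order, repeating $\pi_k$ exactly $\lceil1/|\pi_k|\rceil$ times. Let $h_0,h_1,\dots$ be the resulting letters, and put $\beta_n=1-e^{-h_n}$. Then $\beta_n\to0$ and $\sum\beta_n=\infty$.

Let $f$ have coefficient $\rho<1$. By induction,
$$\|x_n-p\|\le\max\{\|x_0-p\|,\ \|f(p)-p\|/(1-\rho)\}.$$
Hence $\|x_{n+1}-x_n\|\le Mh_n$ for some $M$.

Fix $j$. Consider one occurrence of a word $\pi_k$, of length $s$, during which (25) moves from $u$ to $u^+$. Formula (24) defines $E^{w_j}_h$ on all of $C$, with Lipschitz constant at most $e^{-h}$. Comparing the two recursions letter by letter gives
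$$\|u^+-E^{w_j}_{\pi_k}u\|\le s\big(\rho\|u-y_j\|+\|f(y_j)-w_j\|+Ms\big).$$
Therefore, as $k\to\infty$,
$$\|u^+-y_j\|\le\big(1-(1-\rho)s\big)\|u-y_j\|+s\big(\|f(y_j)-w_j\|+o(1)\big).$$
The successive lengths $s$ tend to zero and have infinite sum, and the iterates move by at most $Ms$ within a word. It follows that
$$\limsup_n\|x_n-y_j\|\le\frac{\|f(y_j)-w_j\|}{1-\rho}.$$
Finally, let $w_j$ approach $f(p)$. Then $y_j\to p$ and the right side tends to zero, so $x_n\to p$. ∎

**Remark 16.** These results compare with earlier work as follows.

(i) Theorem 11 replaces the uniform smoothness in Theorem B by reflexivity alone. Uniqueness of the retraction is necessarily lost.

(ii) By Corollary 13, the retraction $\Pi_C$ assumed in [1] exists in every reflexive space as soon as $C=\overline{D(A)}$ is convex.

(iii) In the setting of (2), suppose that $X$ is reflexive and strictly convex, that both mappings $I-\mu_iB_i$ are nonexpansive, and that $\Delta\ne\emptyset$. Then $\Delta$ is the fixed point set of $(J_1+G)/2$ on $C$. By Corollary 14, the VIP (3) is solvable for every contraction $f:C\to C$, without any smoothness assumption.

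(iv) Corollary 14(ii) extends the existence assertion of Theorem R. When the norm is not strictly convex, it relies on [14]. No other result here does.

(v) We do not assert that the net in Theorem R converges in a general reflexive space. The parameters in Theorem 15 depend on $P$ and are obtained nonconstructively.
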